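# Process-Based Scoring without an Exponential Family: Dominance at Every Ability Level and Optimal Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Wang, Qi, Liu and Ying showed that process data can refine a response-based ability estimate without raising its mean squared error at any ability level. Their theorem requires a one-parameter exponential family and guarantees no positive gain. We replace the exponential family by an upper bound, of order $\kappa$ per item, on the Fisher information. Using the responses to a set of anchor items, we construct a score that is never worse than the response-based estimate on a prescribed ability interval. For long two-parameter logistic tests, this extends to the whole real line. The score's worst-case risk ratio is within $O(\sqrt{\kappa/n})$ of the best ratio attainable from the same data when the process model is known. Here $n$ is the number of anchors or, for logistic items, the number of distinct anchor scores. A matching lower bound shows that this order is optimal for long tests.

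**Key words:** process data; ability estimation; risk dominance; partial identification

## 1. Introduction

Computer-based items record how an examinee works, in addition to whether the final answer is correct. These records are informative about ability, but their distribution is hard to model, and they also reflect habits unrelated to the construct. A score that uses them should therefore come with a guarantee that no ability level is measured less accurately than before.

Zhang, Wang, Qi, Liu and Ying (2021) gave such a guarantee. They regress a held-out response on the process features of the other items, and then Rao–Blackwellize the response-based estimator $\hat\theta_{\mathbf Y}$ on the fitted value and that response. Their Theorem 2 states that the conditional mean squared error (MSE) does not increase at any $\theta$. It assumes monotone items (A1), local independence (A2), and a one-parameter exponential family for the features (A3). They expected the benefit to persist beyond these assumptions.

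That theorem leaves two problems. First, A3 is a strong restriction, which fails even for the action sequences in their simulation. Second, the conclusion can be an equality although A1–A3 hold and the processes are far more informative than the responses. Section 3 verifies both statements.

This paper addresses both problems. We allow any process model whose Fisher information is at most $4\kappa$ per item. From the distribution of the observed data we construct a score $\hat\theta^*$ such that
$$
E[(\hat\theta^*-\theta)^2\mid\theta]\le \min\{1,\ \Gamma^*+C\sqrt{\kappa/n}\}\;E[(\hat\theta_{\mathbf Y}-\theta)^2\mid\theta]
$$
at every $\theta$ in a prescribed interval. The number $\Gamma^*$ is the best factor that an oracle knowing the process model could guarantee from the same data. We also extend the dominance to all real $\theta$, show that the order $\sqrt{\kappa/n}$ cannot be improved, and treat finite calibration samples.

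Several lines of work are related. Bolsinova and Tijmstra (2018) and Chen (2020) use response times or log files through parametric models. Chen, Zhang and Liu (2025) use process data to reduce differential item functioning. Empirical Bayes methods with side information (Cohen, Greenshtein, & Ritov, 2010; Ignatiadis & Wager, 2019; Luo, Banerjee, Mukherjee, & Sun, 2023) control risk averaged over individuals. An average guarantee does not protect each ability level.

Our method borrows several ideas. Weighting a noisy measurement so as to localize a latent variable underlies deconvolution kernels (Stefanski & Carroll, 1990) and the method of Eckles, Ignatiadis, Wager and Wu (2020), which is the closest in technique. Williams (2019) studies partial identification from binary proxies. Tian, Kong and Valiant (2017) show that $L$ binary trials resolve a latent distribution to order $1/L$. Second-moment penalties appear in Maurer and Pontil (2009), and keeping a baseline unless an improvement is certified appears in Thomas, Theocharous and Ghavamzadeh (2015). To our knowledge, the pointwise oracle inequality and its sharp rate are new. The key step is to let the non-anchor responses localize $\theta$ first. The anchors then resolve ability to order $(nJ)^{-1/2}$ on a test of $J$ items, so their number need not grow with $J$.

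Section 2 presents the formulation, the procedure and the theorems. Section 3 compares them with the earlier theorem through examples, and Section 4 discusses implications and limitations. Proofs are in the Appendix.

## 2. Latent Trait Estimation with Anchor Responses

### 2.1. Statistical Formulation

The trait $\theta$ ranges over an interval $\mathcal T\subseteq\mathbb R$ and has population distribution $\pi$. Item $j$ produces a process record $\mathbf X_j$, which determines a finitely valued response $Y_j$, scaled to lie in $[0,1]$. The responses are independent given $\theta$ and have known item response functions. We write $P_\theta$ and $E_\theta$ for conditioning on $\theta$, and $E$ for population expectations. Let $m_j(\theta)=E_\theta Y_j$.

Split the $J$ items into an anchor set $B$ of size $L\le J/2$ and its complement $A$ of size $M$. A *rule* is a real function $d$ of $\mathbf Z=(\mathbf X_A,\mathbf Y_B)$. Rules may use every response, so $\hat\theta_{\mathbf Y}$ is a rule.

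Fix a compact reporting interval $\Theta\subseteq\mathcal T$, and define
$$
R(d,\theta)=E_\theta(d-\theta)^2,\qquad R_0(\theta)=R(\hat\theta_{\mathbf Y},\theta),\qquad
\Gamma(d)=\sup_{\theta\in\Theta}\frac{R(d,\theta)}{R_0(\theta)},\qquad \Gamma^*=\inf_d\Gamma(d).
$$
The benchmark $\Gamma^*$ depends on the conditional law of $\mathbf Z$ given $\theta$. That law is unknown and in general not identified.

Two known constants $K\ge1$ and $\kappa\ge1$ enter the assumptions of Section 2.3. The symbols $C,C_0,c_0,c_1,\varepsilon_0$ denote positive constants that depend only on $K$, and $C$ may change between occurrences.

Call the test *logistic* if every item follows the two-parameter logistic (2PL) model, $\operatorname{logit}m_j(\theta)=a_j(\theta-b_j)$, with $0<a_j\le K$. For a logistic test, let $n_B$ be the number of distinct values of $\sum_{j\in B}a_jY_j$, so that $L+1\le n_B\le2^L$. For any other test, let $n_B=L$. Choose a positive integer $n$ and set
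$$
n\le\min(n_B,c_0J),\qquad \varepsilon=\sqrt{\kappa/n}.
$$

### 2.2. Procedure

We first construct signed weights under which the population imitates examinees of a given ability $t\in\Theta$. Put $\Omega=c_1\sqrt{nJ}$ and $w=4K\sqrt{(\log n)/J}$. Let $\chi$ be the density of a sum of four independent uniform variables on $[-1/4,1/4]$. If $n\le L$, set
$$
v_t=\int\chi(u)\prod_{j\in B}\Big\{1+\frac{iu\Omega}{L}\,(Y_j-m_j(t))\Big\}\,du. \tag{1}
$$
If $n>L$, the test is logistic. Choose $n$ distinct values $\lambda_1,\dots,\lambda_n$ of $\Lambda=\sum_{j\in B}a_j(Y_j-m_j(t))$. Let $\mathcal L_1,\dots,\mathcal L_n$ be their Lagrange basis polynomials, and set
$$
v_t=\sum_{k=1}^n\frac{1\{\Lambda=\lambda_k\}}{P_t(\Lambda=\lambda_k)}\int\chi(u)\,\mathcal L_k(i\Omega u)\,du. \tag{2}
$$
Both weights are real because $\chi$ is even. Finally, define
$$
\mathcal E_t=\Big\{\Big|\sum_{j\in A}(Y_j-m_j(t))\Big|\le\frac{Mw}{2K}\Big\},\qquad
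g_t=v_t1_{\mathcal E_t},\qquad
\tilde E_t\psi=\frac{E[g_t\,\psi(\mathbf X_A)]}{E[g_t]}.
$$

**Procedure 1** (Construction of the certified score). If $\varepsilon>\varepsilon_0$, return $\hat\theta^*=\hat\theta_{\mathbf Y}$. Otherwise proceed as follows.

1. *Temper each rule.* Let $h_1$ be $\sqrt J(d-\hat\theta_{\mathbf Y})$ clipped to $[-\varepsilon^{-1/2},\varepsilon^{-1/2}]$. Let $h$ be the real solution of $h+11\varepsilon h^3=h_1$, and put $d^\circ=\hat\theta_{\mathbf Y}+h/\sqrt J$.

2. *Bound its risk.* With $\ell=\min\{J(d^\circ-t)^2,\,4/\varepsilon\}$, put
$$
\psi_{d,t}(x)=\sum_yP_t(\mathbf Y_B=y)\,(\ell+\varepsilon\ell^2)(x,y),\qquad
\bar R(d,t)=\frac{\tilde E_t\psi_{d,t}+C_0\varepsilon}{J}.
$$

3. *Select.* Choose $d$ whose value $\bar\Gamma(d)=\sup_{t\in\Theta}\bar R(d,t)/R_0(t)$ is within $\varepsilon$ of the infimum. Return $\hat\theta^*=d^\circ$ if $\bar\Gamma(d)\le1-\varepsilon$, and $\hat\theta^*=\hat\theta_{\mathbf Y}$ otherwise.

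Apart from $K$ and $\kappa$, the procedure uses only the item response functions and the population law of $\mathbf Z$.

### 2.3. Theoretical Analysis

Let $\Theta^+$ be the set of points of $\mathcal T$ within distance one of $\Theta$. The first assumption is a quantitative form of A1. It does not require a parametric response model.

**B1.** (Monotonicity) Each $m_j$ is nondecreasing, and its difference quotients on $\Theta^+$ lie in $[1/K,K]$.

The second assumption follows if A2, the conditional independence of $Y_j$ and $\mathbf X_{-j}$, holds for the anchors alone. The records in $A$ may depend on one another arbitrarily.

**B2.** (Local independence) Given $\theta$, $\mathbf Y_B$ and $\mathbf X_A$ are independent.

The third assumption replaces A3. Let $f_\theta$ be the density of $\mathbf Z$ under $P_\theta$, and let $d_H(\theta,t)=\|\sqrt{f_\theta}-\sqrt{f_t}\|_2$.

**B3.** (Bounded information) $d_H(\theta,t)\le\sqrt{\kappa J}\,|\theta-t|$ for $\theta,t\in\Theta^+$.

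This holds in any smooth model with Fisher information at most $4\kappa J$. It is preserved under mixing over nuisance traits independent of $\theta$, because $d_H^2$ is convex. The last assumption says that the population covers the reporting interval and that the baseline has the usual order of accuracy.

**B4.** (Regularity) $\Theta$ has length at least $1/K$, and $\pi$ has a density between $1/K$ and $K$ on $\Theta^+$. For $t\in\Theta$, $R_0(t)\ge1/(KJ)$ and $E_t(\hat\theta_{\mathbf Y}-t)^4\le K^2/J^2$.

Theorem 1 shows that every attainable risk curve can be certified from observable quantities, up to an error of $C\varepsilon R_0$.

**Theorem 1.** *Under B1–B4, if $\varepsilon\le\varepsilon_0$, then for every rule $d$ and every $t\in\Theta$,*
$$
R(d^\circ,t)\le\bar R(d,t)\le R(d,t)+C\varepsilon R_0(t).
$$

The main result follows from it.

**Theorem 2.** *Under B1–B4,*
$$
R(\hat\theta^*,\theta)\le\min\{1,\ \Gamma^*+C\sqrt{\kappa/n}\}\,R_0(\theta)\qquad\text{for every }\theta\in\Theta. \tag{3}
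$$

When $\mathcal T$ is compact, one may take $\Theta=\mathcal T$. When it is not, an adjustment near the ends of $\Theta$ extends the dominance to all abilities.

**Theorem 3.** *Assume B1–B4. Suppose also that $\hat\theta_{\mathbf Y}$ has a monotone likelihood ratio in $\theta\in\mathcal T$, and that its absolute bias is at most $K/J$ on $\Theta$. Let $0<\delta\le1/(12K)$ and $J\ge J_0(K,\varepsilon,\delta)$. Then an explicit modification $\hat\theta^{**}$ of $\hat\theta^*$ satisfies*
$$
R(\hat\theta^{**},\theta)\le R_0(\theta)\qquad\text{for every }\theta\in\mathcal T.
$$
*It also satisfies (3) at all points of $\Theta$ at least $5\delta$ from its endpoints.*

In a 2PL test, the expected a posteriori (EAP), Bayesian modal and truncated maximum likelihood estimators are nondecreasing in the weighted score. They therefore have a monotone likelihood ratio. A bias of order $1/J$ is the standard one (Lord, 1983).

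The next theorem shows that the error term in (3) is unavoidable, even when the population law of the data is known exactly.

**Theorem 4.** *Fix $\kappa\ge1$ and any 2PL anchors, and let $n=n_B$. Complete the test with $J-L$ Rasch items of difficulty zero, and let $\pi$ be standard normal. Suppose that $JR_0\to\sigma^2$ uniformly on $\Theta$ as $J\to\infty$, where $\sigma^2$ is continuous with values in $[1/K,K]$. For all large $J$, there is a family of process models with the following properties.*

*(i) Each model satisfies B3, and satisfies A2 for every item.*

*(ii) All models give the same population law to $\mathbf X=(\mathbf X_1,\dots,\mathbf X_J)$.*

*(iii) Every estimator $d(\mathbf X)$ has $\Gamma(d)\ge\Gamma^*+C^{-1}\min\{1,\sqrt{\kappa/n}\}$ in at least one of the models.*

The condition on the baseline holds, for example, for the logit of the proportion correct, truncated to $\Theta^+$.

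Finally, suppose that only $N$ independent calibration examinees are available. Let $\mathcal D$ be a finite class of rules chosen independently of them, such as a net of regression scores. Run Procedure 1 over $\mathcal D$, with sample means in $\tilde E_t$ and with $t$ restricted to a grid of spacing $J^{-3/2}$.

**Theorem 5.** *Assume B1–B4 and $n\le L$, and let $0<\alpha<1$. If*
$$
N\ge C\varepsilon^{-4}\,nJ\,(1+nJ/L^2)^L\,\log(J|\mathcal D|/\alpha),
$$
*then with probability at least $1-\alpha$ the returned score satisfies (3) for a new examinee, with $\Gamma^*$ replaced by $\min_{d\in\mathcal D}\Gamma(d)$.*

## 3. Examples

The estimator of Zhang et al. (2021) is $\hat\theta_{\mathbf X}=J^{-1}\sum_jE[\hat\theta_{\mathbf Y}\mid T_{-j},Y_j]$, where $T_{-j}=E[\hat\theta_{Y_j}\mid\mathbf X_{-j}]$. Write $p(\theta)=e^\theta/(1+e^\theta)$.

### 3.1. A Model in Which the Earlier Estimator Gains Nothing

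Take identical Rasch items and a baseline that is a function of the total score and satisfies B4. Let $\mathbf X_j=(Y_j,V_j)$ with $V_j\sim\text{Binomial}(k,p(\sqrt2\,\theta))$, all variables being independent given $\theta$.

Assumptions A1–A3 hold, with sufficient statistic $\sum_{l\ne j}(Y_l+\sqrt2V_l)$. The proof of Theorem 1 of Zhang et al. shows that $T_{-j}$ is a one-to-one function of this statistic. Since $\sqrt2$ is irrational, $T_{-j}$ determines $\sum_{l\ne j}Y_l$. Hence $\hat\theta_{\mathbf X}=\hat\theta_{\mathbf Y}$ for every $k$ and $J$.

Here B3 holds with $\kappa=k$. Inverting the mean of the $V_j$, $j\in A$, and clipping to $\Theta$ gives risk at most $C/(kJ)$, so $\Gamma^*\le C/k$. With $n=L=k^3$ and $J\ge Ck^3$, Theorem 2 gives $R(\hat\theta^*,\theta)\le(C/k)R_0(\theta)$ throughout $\Theta$. Thus the new score can improve on the earlier one by an arbitrarily large factor under the earlier assumptions.

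### 3.2. Markov Action Sequences

Zhang et al. simulate absorbing Markov chains with transition probabilities $p_{kl}(\theta)\propto\exp(\theta u_{kl})$, where the $u_{kl}$ are independent and uniform on $(-10,10)$.

Inserting a self-transition at action $k$ multiplies the likelihood by $p_{kk}(\theta)$. If the sequences satisfied A3, all the functions $\log p_{kk}$ would be affine functions of a single natural parameter. The ratios of their second to first derivatives at zero would then agree, which has probability zero.

On the other hand, the Fisher information of a sequence is at most 100 times its expected length, and that length is bounded on $\Theta^+$. So B3 holds with $\kappa$ independent of $J$.

### 3.3. Why A3 Cannot Simply Be Deleted

Let the records be discrete, let $\pi$ be continuous, and let the baseline be the EAP under $\pi$. Take any $d(\mathbf X)$ that differs from the baseline with positive probability. Define $Q_\theta$ by drawing $\mathbf Y$ from $P_\theta$, and then drawing each $\mathbf X_j$ independently from its population law given $Y_j$.

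In the model $Q$, the baseline is the unique Bayes rule, and every record possible in the population remains possible. So $d$ has larger $Q$-risk than the baseline at some $\theta_0$. Replacing $P_{\theta_0}$ by $Q_{\theta_0}$ preserves A1, A2 and the population law of $\mathbf X$, but makes $d$ harmful at $\theta_0$. Under A1 and A2 alone, no refinement of the EAP is therefore safe at every ability.

## 4. Discussions

### 4.1. Findings and Implications

Dominance at every ability level does not require a sufficient statistic or a parametric process model. An information bound is enough, and it yields nearly the oracle gain.

Theorems 2 and 4 also determine how many anchors a long test needs in order to come within $\eta$ of the oracle ratio. For small $\eta$, the number is of order $\kappa/\eta^2$ for Rasch anchors. It is $\log_2(\kappa/\eta^2)+O(1)$ for 2PL anchors whose discriminations have distinct subset sums. Neither number grows with test length.

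### 4.2. Practical Considerations

The constants are not optimized, and no numerical study is reported. The procedure returns the baseline unless $n$ is a large multiple of $\kappa$. For a short test in which A3 is credible, the earlier theorem remains the relevant one.

The bound $\kappa$ must be supplied, and item parameters are treated as known. The processes of the anchors are used neither by the score nor by its benchmark.

Calibration can be costly. The sample size in Theorem 5 is nearly linear in $J$ when $n$ is fixed and a fixed fraction of the items are anchors, but it then grows exponentially in $n$. The weights (2) can be unstable when anchor scores nearly coincide, so the logarithmic anchor count is a population-level statement.

### 4.3. Future Extensions

The optimal calibration sample size remains open. Other natural questions are whether violations of B2 of known size can be accommodated, and how the rate changes for multidimensional traits.

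## References

Bolsinova, M., & Tijmstra, J. (2018). Improving precision of ability estimation: Getting more from response times. *British Journal of Mathematical and Statistical Psychology, 71*, 13–38.

Chen, L., Zhang, S., & Liu, J. (2025). Reducing differential item functioning via process data. arXiv:2504.00136.

Chen, Y. (2020). A continuous-time dynamic choice measurement model for problem-solving process data. *Psychometrika, 85*, 1052–1075.

Cohen, N., Greenshtein, E., & Ritov, Y. (2010). Compound decision in the presence of proxies with an application to spatio-temporal data. arXiv:1012.1563.

Eckles, D., Ignatiadis, N., Wager, S., & Wu, H. (2020). Noise-induced randomization in regression discontinuity designs. arXiv:2004.09458.

Gill, R. D., & Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli, 1*, 59–79.

Ignatiadis, N., & Wager, S. (2019). Covariate-powered empirical Bayes estimation. arXiv:1906.01611.

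Lord, F. M. (1983). Unbiased estimators of ability parameters, of their variance, and of their parallel-forms reliability. *Psychometrika, 48*, 233–245.

Luo, J., Banerjee, T., Mukherjee, G., & Sun, W. (2023). Empirical Bayes estimation with side information: A nonparametric integrative Tweedie approach. arXiv:2308.05883.

Maurer, A., & Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. *Conference on Learning Theory*.

Stefanski, L. A., & Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics, 21*, 169–184.

Thomas, P., Theocharous, G., & Ghavamzadeh, M. (2015). High confidence policy improvement. *International Conference on Machine Learning*.

Tian, K., Kong, W., & Valiant, G. (2017). Learning populations of parameters. arXiv:1709.02707.

Williams, B. (2019). Identification of a nonseparable model under endogeneity using binary proxies for unobserved heterogeneity. *Quantitative Economics, 10*, 527–563.

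Zhang, S., Wang, Z., Qi, J., Liu, J., & Ying, Z. (2021). Accurate assessment via process data. arXiv:2103.15034. Journal version: *Psychometrika, 88* (2023), 76–97. Numbering here follows the arXiv version.

## Appendix: Proofs of Theorems 1–5

Notation introduced within a proof is local to it. The proof of Theorem 1 rests on the following lemma.

**Lemma 1.** *Assume B1–B4 and $\varepsilon\le\varepsilon_0$. For every $t\in\Theta$ we have $Eg_t\ge1/(C\Omega)$, and for every bounded $\psi(\mathbf X_A)$,*
$$
|\tilde E_t\psi-E_t\psi|\le C\big\{\varepsilon\,(E_t\psi^2)^{1/2}+\varepsilon^2\|\psi\|_\infty\big\}.
$$

**Proof of Lemma 1.** We choose $c_1\le1$ small, then $c_0\le1$ small, then $\varepsilon_0$ small. Since $1/n\le\varepsilon^2$, we may assume that $n$ is large. We may also assume $1/\Omega\le w\le1/K$. Write $s=\theta-t$, $\bar s=\min(|s|,1)$, $\beta=1/(4K^2)$ and $\mathcal E=\mathcal E_t$. Note that $\beta Jw^2=4\log n$.

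*Step 1: localization.* By B1, the mean of $\sum_AY_j$ under $P_\theta$ differs from its mean under $P_t$ by at least $M\bar s/K$. Hoeffding's inequality and $M\ge J/2$ give
$$
P_t(\mathcal E^c)\le2n^{-4},\qquad P_\theta(\mathcal E)\le e^{-\beta J\bar s^2}\quad(|s|\ge w). \tag{4}
$$
By B4 and $n\le J$,
$$
\int_{|s|>w}e^{-\beta J\bar s^2/2}\,d\pi\le CJ^{-1/2}n^{-2}+e^{-\beta J/2}\le\frac{C}{n\Omega}. \tag{5}
$$

Let $k(\theta)=E_\theta v_t$. Steps 2 and 3 construct a function $k^0$ on the window $|s|\le w$ with three properties:

(a) $0\le k^0\le C(1+\Omega|s|)^{-4}$, and $k^0\ge1/C$ when $|s|\le1/(K\Omega)$;

(b) $\int_{|s|\le w}|k-k^0|(1+\Omega^2s^2)\,d\pi\le Cn^{-1/5}/\Omega$;

(c) $\int_{|s|>w}|k|\,P_\theta(\mathcal E)\,d\pi\le C/(n\Omega)$.

Both steps use $\hat\chi(x)=\int\chi(u)e^{iux}du=\{\sin(x/4)/(x/4)\}^4$.

*Step 2: the weights (1).* Put $\Delta_j=\Omega(m_j(\theta)-m_j(t))/L$, $x=\sum_B\Delta_j$ and $q=\sum_B\Delta_j^2$. Conditional independence gives
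$$
k=\int\chi(u)e^{iux}F(u)\,du,\qquad F(u)=\prod_{j\in B}(1+iu\Delta_j)e^{-iu\Delta_j}.
$$
On the window, B1 gives $\Omega|s|/K\le|x|\le K\Omega|s|$. Hence $k^0=\hat\chi(x)$ satisfies (a). Since $n\le L$, for small $c_1$ and all $s$,
$$
q\le K^2\Omega^2\bar s^2/n\le\beta J\bar s^2/32. \tag{6}
$$

For complex $z$ we have $|(1+z)e^{-z}|\le e^{|z|^2/2}$. Thus $|F(u)|\le e^{q|u|^2/2}$ for complex $u$. In particular $|k|\le e^{q/2}$, and (c) follows from (4)–(6).

Next, $|F(u)-1|\le12qe^{2q}$ for $|u|\le2$. This is immediate if $q>1/4$. If $0<q\le1/4$, apply Schwarz's lemma on the disc of radius $q^{-1/2}$, where $|F-1|\le3$ and $F-1$ has a double zero at the origin.

By Cauchy's estimates, the first four derivatives of $F$ are at most $Cqe^{2q}$ on $[-1,1]$. The function $\chi$ is twice continuously differentiable, is supported on $[-1,1]$, and has a third derivative of bounded variation. Four integrations by parts therefore give
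$$
|k-k^0|\le Cqe^{2q}(1+|x|)^{-4}.
$$
On the window, (6) gives $e^{2q}\le n^{1/4}$, so the integrand in (b) is at most $Cn^{-3/4}$. Since $w\le C\sqrt{n\log n}/\Omega$, (b) follows.

*Step 3: the weights (2).* Here $|\lambda_l|\le KL\le Kn\le\Omega$ when $c_0$ is small. The 2PL model gives
$$
P_\theta(\Lambda=\lambda)=P_t(\Lambda=\lambda)\,e^{\lambda s}Q(s),\qquad Q(s)=1/E_te^{s\Lambda}.
$$
By Jensen's inequality and Hoeffding's lemma, $e^{-K^2ns^2/8}\le Q(s)\le1$. So $k^0=Q(s)\hat\chi(\Omega s)$, defined for all $s$, satisfies (a) and $|k^0|\le1$. Moreover,
$$
k=Q(s)\int\chi(u)\sum_l\mathcal L_l(i\Omega u)e^{\lambda_ls}\,du .
$$

The sum interpolates $z\mapsto e^{zs}$ at the nodes $\lambda_l$. By the Hermite–Genocchi formula, the interpolation error at $z$ is at most $\prod_l|z-\lambda_l|/n!$ times the maximum modulus of the $n$th derivative on the convex hull of $z$ and the nodes. With $y=|s|\sqrt{J/n}$, this gives
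$$
|k-k^0|\le\frac{(2\Omega|s|)^ne^{Kn|s|}}{n!}\le\big(2e\,c_1\,y\,e^{K|s|}\big)^n. \tag{7}
$$
On the window, $y\le1$ for large $n$. So (7) is at most $2^{-n}$ for small $c_1$, which proves (b).

For (c), put $\phi=\min(s^2,|s|)$. We claim that there is $\beta'=\beta'(K)\in(0,1]$ with
$$
P_\theta(\mathcal E)\le e^{-\beta'J\phi}\qquad(|s|\ge w).
$$
On any bounded range of $s$, this follows from (4). For large positive $s$, note that B1 and $a_j\le K$ imply $a_j\ge1/K$ and $m_j(t),\,1-m_j(t)\ge K^{-2}$. Hence $1-m_j(\theta)\le K^2e^{-s/K}$. On $\mathcal E$, at least $M/(2K^2)$ responses in $A$ are incorrect. A union bound gives
$$
P_\theta(\mathcal E)\le2^M\big(K^2e^{-s/K}\big)^{M/(2K^2)},
$$
which proves the claim for large positive $s$. Negative $s$ is symmetric.

Put $z=J\phi/n$. Then $y\le1+z$, and $K|s|\le K+\beta'z/4$ for small $c_0$. Also $(1+z)e^{-\beta'z/4}\le4/\beta'$. By (7), for $|s|\ge w$ and small $c_1$,
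$$
|k-k^0|\,P_\theta(\mathcal E)\le(8e^{K+1}c_1/\beta')^n\,e^{-\beta'J\phi/2}\le2^{-n}e^{-\beta'J\bar s^2/2}.
$$
The integral of the right side is at most $C2^{-n}J^{-1/2}\le C/(n\Omega)$. The contribution of $k^0$ is bounded by (4) and (5). This proves (c).

*Step 4: conclusion.* Properties (a) and (b), together with B4, give
$$
\int_{|s|\le w}k\,d\pi\ge\frac1{C\Omega},\qquad\int_{|s|\le w}|k|(1+\Omega^2s^2)\,d\pi\le\frac C\Omega. \tag{8}
$$
By B2, $E[g_t\psi]=\int k(\theta)E_\theta[1_{\mathcal E}\psi]\,d\pi$. On the window, B3 gives $d_H\le C\varepsilon\Omega|s|$. Therefore
$$
P_\theta(\mathcal E^c)\le2P_t(\mathcal E^c)+2d_H^2\le C\varepsilon^2(1+\Omega^2s^2).
$$
Together with (8) and (c), this gives $Eg_t\ge1/(C\Omega)$ for small $\varepsilon_0$.

For bounded $\zeta$, the identity $f_\theta-f_t=2\sqrt{f_t}(\sqrt{f_\theta}-\sqrt{f_t})+(\sqrt{f_\theta}-\sqrt{f_t})^2$ yields
$$
|E_\theta\zeta-E_t\zeta|\le2d_H(E_t\zeta^2)^{1/2}+d_H^2\|\zeta\|_\infty .
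$$
Take $\zeta=1_{\mathcal E}(\psi-E_t\psi)$. Then $E_t\zeta^2\le E_t\psi^2$ and $\|\zeta\|_\infty\le2\|\psi\|_\infty$, while $|E_t\zeta|\le4n^{-4}\|\psi\|_\infty$ by (4). Integrating against $k$ and using (8) and (c), we obtain
$$
|E[g_t(\psi-E_t\psi)]|\le\frac C\Omega\big\{\varepsilon(E_t\psi^2)^{1/2}+\varepsilon^2\|\psi\|_\infty\big\}.
$$
Dividing by $Eg_t$ completes the proof. ∎

**Proof of Theorem 1.** Write $\xi=\sqrt J(\hat\theta_{\mathbf Y}-t)$, so that $E_t\xi^4\le K^2$, and write $\psi=\psi_{d,t}$. By B2, $E_t\psi=E_t(\ell+\varepsilon\ell^2)$. Since $\ell+\varepsilon\ell^2\le5\ell$, we have $\|\psi\|_\infty\le20/\varepsilon$, and $E_t\psi^2\le25E_t\ell^2$ by Jensen's inequality.

Lemma 1 and the arithmetic–geometric mean inequality give $|\tilde E_t\psi-E_t\psi|\le\varepsilon E_t\ell^2+C\varepsilon$. Thus
$$
E_t\ell-C\varepsilon\le\tilde E_t\psi\le E_t(\ell+2\varepsilon\ell^2)+C\varepsilon. \tag{9}
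$$

If $(h+\xi)^2>4/\varepsilon$, then $|\xi|>\varepsilon^{-1/2}\ge|h|$, so $(h+\xi)^2\le4\xi^2\le4\varepsilon\xi^4$. Hence $JR(d^\circ,t)\le E_t\ell+4K^2\varepsilon$. With (9), this proves the first inequality for large $C_0$.

For the second inequality, clipping gives
$$
(h_1+\xi)^2\le J(d-t)^2+(|\xi|-\varepsilon^{-1/2})_+^2\le J(d-t)^2+\varepsilon\xi^4 .
$$
Since $h_1$ has the sign of $h$ and $|h_1|\ge|h|$,
$$
(h_1+\xi)^2-(h+\xi)^2=11\varepsilon h^3(h_1+h+2\xi)\ge22\varepsilon\,(h^4-|h|^3|\xi|).
$$
If $|h|\ge2|\xi|$, the right side is at least $11\varepsilon h^4\ge2\varepsilon(h+\xi)^4$. Otherwise it is at least $-176\varepsilon\xi^4$, while $2\varepsilon(h+\xi)^4\le162\varepsilon\xi^4$. In both cases,
$$
\ell+2\varepsilon\ell^2\le J(d-t)^2+339\,\varepsilon\xi^4 .
$$
Take expectations, substitute in (9), and use $1/J\le KR_0(t)$. ∎

**Proof of Theorem 2.** If $\varepsilon>\varepsilon_0$, then (3) holds once $C\ge1/\varepsilon_0$. Otherwise, Theorem 1 shows that the selected rule satisfies $\Gamma(d^\circ)\le\bar\Gamma(d)\le\Gamma^*+C\varepsilon$. If the rule is accepted, then also $\Gamma(d^\circ)\le1-\varepsilon$. If it is rejected, the returned score has ratio one, and $1<\bar\Gamma(d)+\varepsilon\le\Gamma^*+C\varepsilon$. ∎

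**Proof of Theorem 3.** If Procedure 1 returns the baseline, keep it. Otherwise write $\hat\theta^*=\hat\theta_{\mathbf Y}+h/\sqrt J$, where $|h|\le a:=\varepsilon^{-1/2}$. Let $\xi=\sqrt J(\hat\theta_{\mathbf Y}-\theta)$ and $\gamma=\varepsilon/K$. Acceptance and B4 give
$$
E_\theta(h^2+2h\xi)\le-\gamma\qquad(\theta\in\Theta).
$$

Let $\Theta=[\theta_-,\theta_+]$ and $\nu=\gamma/(18a^2)$. Define two functions on $\mathbb R$ by the following values, with linear interpolation in between:

- $\varphi_1=1$ on $[\theta_-+5\delta,\theta_+-5\delta]$, and $\varphi_1=\nu$ outside $(\theta_-+4\delta,\theta_+-4\delta)$.
- $\varphi_2=0$ on $[\theta_-+4\delta,\theta_+-4\delta]$. It equals $2\nu a$ to the right of $\theta_+-3\delta$, and $-2\nu a$ to the left of $\theta_-+3\delta$.

Put $\tilde h=\varphi_1(\hat\theta_{\mathbf Y})h+\varphi_2(\hat\theta_{\mathbf Y})$ and $d_1=\hat\theta_{\mathbf Y}+\tilde h/\sqrt J$. Then $|\tilde h|\le a$. Also $\tilde h\ge\nu a$ when $\hat\theta_{\mathbf Y}\ge\theta_+-3\delta$, and symmetrically on the left. Define $\hat\theta^{**}$ as $d_1$ clipped to $\Theta$ if $\hat\theta_{\mathbf Y}\in\Theta$, and as $\hat\theta_{\mathbf Y}$ otherwise. Constants below may depend on $K$, $\varepsilon$ and $\delta$.

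*Abilities in $\Theta$.* Here $|\hat\theta^{**}-\theta|\le|d_1-\theta|$, because the correction points outward when $\hat\theta_{\mathbf Y}\notin\Theta$. Let $h_\theta=\varphi_1(\theta)h+\varphi_2(\theta)$. The $\varphi_i$ are Lipschitz, so $|\tilde h-h_\theta|\le C|\xi|/\sqrt J$. Hence
$$
J\{R(d_1,\theta)-R_0(\theta)\}=E_\theta(h_\theta^2+2h_\theta\xi)+O(J^{-1/2}).
$$
Where $\varphi_2(\theta)=0$, the expectation is at most $\varphi_1(\theta)E_\theta(h^2+2h\xi)\le-\nu\gamma$. Elsewhere $\varphi_1(\theta)=\nu$, and the expectation is at most
$$
9\nu^2a^2+2\nu E_\theta(h\xi)+4\nu a|E_\theta\xi|\le-\nu\gamma/2+O(J^{-1/2}).
$$
So dominance holds on $\Theta$ for large $J$. At distance at least $5\delta$ from the endpoints, $h_\theta=h$. The $O(J^{-1/2})$ term is then absorbed into $C\varepsilon$ for large $J$, which gives (3).

*Abilities outside $\Theta$.* By symmetry, take $\theta>\theta_+$ and put $r=1+\theta-\theta_+$. The change in loss is
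$$
-(\hat\theta^{**}-\hat\theta_{\mathbf Y})(2\theta-\hat\theta^{**}-\hat\theta_{\mathbf Y}).
$$
For large $J$, it obeys three bounds:

- It is at most $Cr/\sqrt J$ on $\mathcal F_0=\{\hat\theta_{\mathbf Y}<\theta_+-3\delta\}$.
- It is at most $-r/(C\sqrt J)$ on $\mathcal F_1=\{\theta_+-3\delta\le\hat\theta_{\mathbf Y}\le\theta_+-\delta\}$.
- It is at most zero elsewhere.

At ability $\theta_+-2\delta$, Chebyshev's inequality gives $P(\mathcal F_1^c)\le K/(J\delta^2)$. The monotone likelihood ratio then implies $P_\theta(\mathcal F_0)\le(C/J)P_\theta(\mathcal F_1)$ for all $\theta>\theta_+$. The expected change is therefore nonpositive for large $J$. ∎

The lower bound needs a localized function that is a derivative of high order.

**Lemma 2.** *For each $n\ge1$ there is a function $\Phi$, equal to a polynomial times $e^{-18x^2}$, such that $G=\Phi^{(n)}$ satisfies*
$$
G(0)=1,\qquad|G(x)|\le e^{-6x^2},\qquad|G'(x)|\le6\sqrt{n+2}\,e^{-6x^2}.
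$$

**Proof of Lemma 2.** Take $2k\in\{n,n+1\}$ and a standard normal variable $\omega$. The function $G_0(x)=E[\omega^{2k}e^{i\omega x}]/E\omega^{2k}$ is a multiple of the $2k$th derivative of $e^{-x^2/2}$, and $G_0(0)=1$. The binomial theorem gives
$$
\frac{E(\omega^2+y^2)^k}{E\omega^{2k}}=\sum_{l=0}^k\frac{y^{2l}}{l!}\prod_{r=0}^{l-1}\frac{k-r}{2(k-r)-1}\le e^{y^2}.
$$
Shifting the contour of integration by $iy$ yields $|G_0(x)|\le e^{-xy+3y^2/2}$. The same shift and the Cauchy–Schwarz inequality bound $|G_0'(x)|$ by $\sqrt{2k+1}$ times this quantity. Take $y=x/3$ and $G(x)=G_0(6x)$. ∎

**Proof of Theorem 4.** Constants in Steps 1–3 are absolute, and limits are taken as $M\to\infty$ with the anchors and $\kappa$ fixed. Put $\eta=c_2\min\{1,\sqrt{\kappa/n}\}$ for a small absolute constant $c_2$.

*Step 1: the models.* In a base model, let $W\sim N(\theta,1/M)$ be independent of $\mathbf Y$ given $\theta$. In this proof, $E_\theta$ refers to the base model and $f_\theta$ is its density for $(\mathbf Y_A,W)$. For $t\in\Theta$, put $S=\sum_AY_j$ and
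$$
x=\sqrt M(\theta-t),\qquad z_1=\frac{S-Mp(t)}{\sqrt M},\qquad z_2=\sqrt M(W-t).
$$
Then $f_t/f_\theta=\exp\{-x(z_1+z_2)+x^2/2+r(x)\}$, where $0\le r(x)\le x^2/8$ and $|r'(x)|\le|x|/4$.

Let $\lambda_1,\dots,\lambda_n$ be the values of $\sum_Ba_jY_j$, and let $D(\theta)=\prod_B(1+e^{a_j(\theta-b_j)})$. With $\pi$ denoting the normal density, define
$$
\rho_t(\theta)=\frac{\pi(t)D(\theta)}{\pi(\theta)D(t)}\Big[\prod_{l=1}^n\Big(\partial_x+\frac{\lambda_l}{\sqrt M}\Big)\Phi\Big](x).
$$
Each probability $P_\theta(\mathbf Y_B=y)$ is a multiple of some $e^{\lambda_l\theta}/D(\theta)$. Integration by parts therefore gives
$$
\int\rho_t(\theta)P_\theta(\mathbf Y_B=y)\,\pi(\theta)\,d\theta=0\qquad\text{for all }y. \tag{10}
$$
The bracket equals $G(x)$ plus $O(M^{-1/2})$ multiples of finitely many fixed functions, each a polynomial times $e^{-18x^2}$. The prefactor equals one at $x=0$, and its logarithmic derivative in $x$ is $O((1+|x|)M^{-1/2})$. By Lemma 2, for large $M$ and uniformly in $t$,
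$$
|\rho_t|\le2e^{-5x^2},\qquad|\partial_x\rho_t|\le C\sqrt n\,e^{-5x^2},\qquad\rho_t(t)\to1. \tag{11}
$$

Let $u(z)=(z^2-c_3)1\{|z|\le1\}$, with $c_3\in(0,1)$ chosen so that $E_tu(z_2)=0$. Then $u$ is even, $|u|\le1$, and $\mu=E_t[z_2^2u(z_2)]$ is a positive absolute constant. Put $u_t=1\{|z_1|\le1\}u(z_2)$.

Model $t$ keeps $\mathbf Y_B$ conditionally independent of $(\mathbf Y_A,W)$, and gives the latter the density
$$
f_\theta^t=f_\theta+\eta\rho_t(\theta)f_tu_t=f_\theta(1+\eta\zeta),\qquad\zeta=\rho_t(\theta)\,u_t\,f_t/f_\theta.
$$
On the support of $u_t$ we have $f_t/f_\theta\le e^{1+2x^2}$. So (11) gives $|\zeta|\le C$ and $|\partial_x\zeta|\le C\sqrt n$. For small $c_2$, $|\eta\zeta|\le1/2$.

The perturbation integrates to zero over $W$. Thus $f_\theta^t$ is a density, and the response model is unchanged. By (10), the population law of $(\mathbf Y,W)$ does not depend on $t$.

The base model for $(\mathbf Y_A,W)$ has information $MI(\theta)$, where $I=1+p'\in[1,5/4]$. By the triangle inequality for the score, the information in model $t$, including the anchors, is at most
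$$
\big(\sqrt{15M/8}+C\eta\sqrt{nM}\big)^2+\sum_Ba_j^2/4\le4\kappa J
$$
for small $c_2$ and large $J$. Hence B3 holds.

To turn $W$ into item records, let $(U_j)_{j\in A}$ be uniform on $\mathbb R/\mathbb Z$, subject only to $\sum_AU_j=p(W)$. Set $\mathbf X_j=(Y_j,U_j)$ for $j\in A$, and $\mathbf X_j=Y_j$ for $j\in B$. Then $\mathbf X$ is equivalent to $(\mathbf Y,W)$ together with independent noise. Any $M-1$ of the $U_j$ are independent of $(\theta,\mathbf Y,W)$, so A2 holds for every item. This proves (i) and (ii).

*Step 2: every estimator loses in some model.* Let $\gamma_0=\max_\Theta1/(I\sigma^2)$, attained at $t_0$. Note that $\gamma_0\ge4/(5K)$. Clipping to $\Theta$ does not increase the risk on $\Theta$, so we may assume that $d$ takes values in $\Theta$.

Let $\varpi$ be a smooth, compactly supported density in $\Theta$ with finite Fisher information. Put $\Sigma_t=\partial_t\log\{f_tP_t(\mathbf Y_B)\varpi(t)\}$. As in the proof of the van Trees inequality (Gill & Levit, 1995), integration by parts gives
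$$
\int E_t[(d-t)\Sigma_t]\,\varpi(t)\,dt=1.
$$
At ability $t$, model $t$ has density $1+\eta\rho_t(t)u_t$ relative to the base model. Write $R^t$ for risk in model $t$. The Cauchy–Schwarz inequality gives
$$
1\le\int R^t(d,t)\,\varpi\,dt\;\cdot\int E_t\Big[\frac{\Sigma_t^2}{1+\eta\rho_t(t)u_t}\Big]\varpi\,dt .
$$

Now $\Sigma_t/\sqrt M-(z_1+z_2)\to0$ in mean square. By symmetry of $u$ and Chebyshev's inequality,
$$
E_t[(z_1+z_2)^2u_t]=\mu P_t(|z_1|\le1)\ge3\mu/4.
$$
Use $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$. For small $c_2$ and large $M$, the second integral is then at most $M(\int I\varpi-\mu\eta/2)$. Consequently, uniformly in $d$,
$$
\sup_{t\in\Theta}\frac{R^t(d,t)}{R_0(t)}\ge\frac{1-o(1)}{(\int\sigma^2\varpi)(\int I\varpi-\mu\eta/2)} .
$$
As $\varpi$ concentrates at $t_0$, the limit of the right side becomes at least $\gamma_0(1+2\mu\eta/5)$. Fix $\varpi$ sufficiently concentrated. For large $J$, every $d$ then has
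$$
\Gamma(d)\ge\gamma_0(1+\mu\eta/3)\qquad\text{in some model }t. \tag{12}
$$

*Step 3: the oracle loses only to second order.* Let $d_0=W+\{S/M-p(W)\}/I(W)$. In the base model, Taylor expansion gives
$$
\sqrt M(d_0-\theta)=\frac{(S-Mp(\theta))/\sqrt M+\sqrt M(W-\theta)}{I(\theta)}+O_{L^2}(M^{-1/2}).
$$
This converges in distribution, together with its second moment, to $\omega\sim N(0,1/I(\theta))$. The convergence is uniform on $\Theta$.

In model $t$, use the rule
$$
d_t=d_0-A_0\eta M^{-1/2}\tanh\{\sqrt M(d_0-t)\},
$$
where $A_0$ is an absolute constant and $c_2\le1/A_0$. The maps $y\mapsto y-A_0\eta\tanh(y+x)$ are Lipschitz, and bounded at zero, uniformly in $x$. So, uniformly in $t,\theta\in\Theta$,
$$
ME_\theta(d_t-\theta)^2=E\{\omega-A_0\eta\tanh(\omega+x)\}^2+o(1)\le\frac1{I(\theta)}-A_0\eta e^{-2|x|-2}+A_0^2\eta^2+o(1).
$$
The inequality uses Gaussian integration by parts and $\tanh'(y)\ge e^{-2|y|}$.

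By (11), the perturbation adds to this scaled risk at most
$$
\eta|\rho_t(\theta)|\,ME_t(d_t-\theta)^2\le C\eta e^{-5x^2}(1+x^2)\le C\eta e^{-2|x|},
$$
where $C$ does not depend on $A_0$. Choose $A_0$ so that the negative term absorbs this quantity. For large $J$, every model $t$ then has
$$
\Gamma^*\le\gamma_0(1+2A_0^2\eta^2).
$$
Combining this with (12) and taking $c_2$ small gives $\Gamma(d)-\Gamma^*\ge\gamma_0\mu\eta/4$ in some model. This proves (iii). ∎

**Proof of Theorem 5.** We may assume $\varepsilon\le\varepsilon_0$. By (1),
$$
|g_t|\le V:=(1+nJ/L^2)^{L/2}.
$$
By B1, $\Theta$ has length at most $K$, so the grid has at most $CJ^{3/2}$ points.

Apply Hoeffding's inequality to the variables $g_t$ and $g_t\varepsilon\psi_{d,t}/20$, all of which are bounded by $V$. With probability at least $1-\alpha$, all their sample means are within
$$
\Delta=CV\sqrt{\log(J|\mathcal D|/\alpha)/N}
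$$
of their expectations. Lemma 1 gives $Eg_t\ge1/(C\Omega)$ and $|\tilde E_t\psi_{d,t}|\le C/\varepsilon$. Under the stated bound on $N$, each $\tilde E_t\psi_{d,t}$ is therefore estimated with error at most $C\Omega\Delta/\varepsilon\le\varepsilon$.

It remains to pass from the grid to $\Theta$. Let $d'$ be a tempered rule or the baseline, and let $\ell_t=J(d'-t)^2$. Suppose that $\theta,t\in\Theta$ and $|\theta-t|\le J^{-3/2}$. By B4, both $E_t\ell_t^2$ and $E_\theta\ell_t^2$ are at most $C/\varepsilon^2$. By B3, $d_H\le\sqrt\kappa/J\le\varepsilon^2$. Hence
$$
|E_\theta\ell_t-E_t\ell_t|\le d_H\big\{(E_\theta\ell_t^2)^{1/2}+(E_t\ell_t^2)^{1/2}\big\}\le C\varepsilon .
$$
Also $E_\theta|\ell_\theta-\ell_t|\le C\varepsilon^{-1/2}/J\le C\varepsilon$. Thus $|R(d',\theta)-R(d',t)|\le C_1\varepsilon/J$ for some $C_1=C_1(K)$.

Take $C_0$ larger by $2C_1+1$ than the proof of Theorem 1 requires. On the event above, the empirical bound $\hat R$ satisfies, at every grid point,
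$$
R(d^\circ,t)+2C_1\varepsilon/J\le\hat R(d,t)\le R(d,t)+C\varepsilon R_0(t).
$$
Suppose that a rule is accepted with empirical ratio $\hat\Gamma\le1-\varepsilon$. For $\theta\in\Theta$ and its nearest grid point $t$,
$$
R(d^\circ,\theta)\le\hat\Gamma R_0(t)-C_1\varepsilon/J\le\hat\Gamma R_0(\theta).
$$
The selected rule also has $\hat\Gamma\le\min_{d\in\mathcal D}\Gamma(d)+C\varepsilon$. The argument for Theorem 2 now completes the proof. ∎
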